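# The Safeguard Is a Universal Nonlinearity: Expressive Power of Residual Gradient Descent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each phase of the ResGD-Net of Zhang, Ye, Liu and Chen computes a residual candidate and a gradient candidate, and keeps the one with the smaller objective value. This comparison was introduced to guarantee convergence. We ask what it adds to the maps that the network can represent. We freeze a quadratic regularizer, so that both candidates are linear, and train only the step sizes and the scale of the initial point. For generic compressive sensing problems, such networks approximate every continuous scale-equivariant reconstruction map uniformly. For Lipschitz maps of $n'$ measurements, the best error with $K$ phases has exact order $K^{-2/(n'-1)}$, which is the optimal order for fully trained ReLU networks. For well-conditioned regularizers this remains true with arbitrarily small gradient step sizes, so that no phase increases the objective on any input.

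## 1 Introduction

Unrolled optimization algorithms are a standard tool in image reconstruction. They have few parameters and follow an explicit variational model. Many of them contain a safeguard, which compares a learned update with a classical one and keeps the better of the two.

In ResGD-Net [1], the comparison is between a residual step and a gradient step. The convergence analysis uses only the fact that the chosen point is no worse than the gradient step. Yet the ablation study in [1] finds ResGD-Net more accurate than the plain gradient network, although it has just one more scalar per phase. This suggests a question that, to our knowledge, has not been studied: *does the safeguard itself add expressive power, and how much?*

To answer it, we remove every other source of nonlinearity by fixing a quadratic regularizer. A network that always takes the gradient step is then linear, and so is one that always takes the residual step. For the network that chooses between them, we prove the following. (i) Under a generic spectral condition, it is universal among scale-equivariant maps exactly when the normal matrix and the regularizer have no nontrivial common invariant subspace. (ii) Its approximation error has exact order $K^{-2/(n'-1)}$, and its VC dimension has exact order $K^2$. (iii) For well-conditioned regularizers, both results survive the step size restriction in the convergence theorem of [1], provided the initial point may be far away.

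Section 2 discusses earlier work. Section 3 contains the construction and the main theorem. Section 4 verifies the assumptions in the compressive sensing setting of [1], and Section 5 concludes.

## 2 Related Work

The relevant literature falls into two groups. The first concerns safeguards. Selection by objective value appears in monotone accelerated proximal methods [2] and in the learnable descent algorithms [1,3]. A safeguard based on fixed-point residuals is studied in [4]. In these works the safeguard is a device for proving convergence.

The second group concerns the expressive power of networks with few trained parameters. Cuchiero, Larsson and Teichmann [5] show that five frozen vector fields with scalar controls interpolate any finite data set with distinct inputs and distinct targets. Cai [6] obtains universal approximation by composing maps from a finite list. The recent paper [7] characterizes universality for one frozen field under affine control, and leaves the number of switches open. All of these rely on nonlinear building blocks. Sharma [8] shatters $\Omega(K^2)$ instances with $K$-step learning rate schedules, using specially built piecewise quadratic objectives. Here the objective is a strongly convex quadratic with a fixed Hessian, and only the data vary.

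For fully trained ReLU networks with $W$ weights, Yarotsky [9] proved that the optimal error for Lipschitz functions of $d$ variables has order $W^{-2/d}$. We borrow his idea of storing the increments of a function in a few numbers, which rests on the bit extraction technique of [10]. We also follow his use of the counting bound of [11]. The new task is to build the necessary operations out of objective comparisons, with a bounded number of phases per operation.

## 3 Expressive Power of the Selection Rule

### 3.1 The Network with a Quadratic Regularizer

Let $\Phi\in\mathbb R^{n'\times n}$ have rank $n'$, where $7\le n'\le n-3$, and put $d=n'-1$. Fix a symmetric matrix $Q\succ0$. For data $z\in\mathbb R^{n'}$, let
$$F(x)=\tfrac12\|\Phi x-z\|^2+\tfrac12x^\top Qx .$$
Write $P=\Phi^\top\Phi$, $H=P+Q$ and $x^*=H^{-1}\Phi^\top z$. Then $F(x)-F(x^*)=\frac12\|x-x^*\|_H^2$, where $\|y\|_H^2=y^\top Hy$.

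The network starts at $x^0=\Lambda\Phi^\top z$. Its $k$th phase is that of [1]:
$$b=x^k-\alpha_k\Phi^\top(\Phi x^k-z),\qquad u=b-\gamma_kQb,\qquad v=b-\alpha_kQx^k,$$
$$x^{k+1}=u\ \text{ if }F(u)\le F(v),\qquad x^{k+1}=v\ \text{ otherwise}.$$
The trained parameters are the positive numbers $\Lambda$, $\alpha_k$ and $\gamma_k$. One may also start at $0$, since an extra phase with $\alpha=\Lambda$ and large $\gamma$ then produces $\Lambda\Phi^\top z$.

The output $\mathcal N(z)=x^K$ is *homogeneous*: $\mathcal N(tz)=t\mathcal N(z)$ for all real $t$. We identify homogeneous maps with odd maps on the unit sphere $\mathbb S\subset\mathbb R^{n'}$ and define
$$\mathcal E(K)=\sup_T\ \inf_{\mathcal N}\ \sup_{z\in\mathbb S}\|\mathcal N(z)-T(z)\|.$$
Here $T:\mathbb S\to\mathbb R^n$ ranges over odd $1$-Lipschitz maps, and $\mathcal N$ over networks with at most $K$ phases. We use three assumptions.

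**Assumption (A1).** $P$ and $Q$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

**Assumption (A2).** $H$ has $n$ distinct eigenvalues, none of which is an eigenvalue of $P$.

**Assumption (A3).** $Q$ has $n$ distinct eigenvalues, and $\|I-Q/\mu\|_H<1$ for each eigenvalue $\mu$ of $Q$. The norm is the operator norm induced by $\|\cdot\|_H$.

The lemmas below assume (A1) and one of (A2), (A3). We put
$$(R,L)=(H,\,H^{-1}\Phi^\top)\ \text{ in case (A2)},\qquad (R,L)=(Q,\,0)\ \text{ in case (A3)}.$$
Coordinates refer to an orthonormal eigenbasis $\xi_1,\dots,\xi_n$ of $R$, with eigenvalues $\lambda_1,\dots,\lambda_n$. We write $E_{ij}=\xi_i\xi_j^\top$.

### 3.2 Programs Built from Comparisons

The candidates of a phase with step sizes $(\alpha,\gamma)$ are
$$u=Ux+\alpha(I-\gamma Q)\Phi^\top z,\qquad v=Vx+\alpha\Phi^\top z,\tag{1}$$
where $U=(I-\gamma Q)(I-\alpha P)$ and $V=I-\alpha H$. Note that
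$$U-V=Q\big((\alpha-\gamma)I+\alpha\gamma P\big).\tag{2}$$
When $x$ is much larger than $z$, the phase essentially chooses the shorter of $Ux$ and $Vx$. We first study this idealized operation.

**Definition 1.** An *instruction* $(q,A,B)$ consists of a quadratic form and two matrices. It sends $y\in\mathbb R^n$ to $Ay$ if $q(y)<0$, to $By$ if $q(y)>0$, and to either if $q(y)=0$. Linear maps are instructions with $A=B$. A *program* $\mathcal P$ is a finite sequence of instructions, and $\mathcal P(y)$ is the set of its possible outputs.

The graph $\Gamma(\mathcal P)$ of a program over the closed unit ball is compact. We write $\mathcal P_\nu\to\mathcal P$ if
$$\sup_{p\in\Gamma(\mathcal P_\nu)}\operatorname{dist}(p,\Gamma(\mathcal P))\to0.$$
Equivalently, whenever $y_\nu\to y$ and $y_\nu'\in\mathcal P_\nu(y_\nu)$, the sequence $y'_\nu$ is bounded and its limit points lie in $\mathcal P(y)$.

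The sequential description gives two facts. Instructions converge if their matrices converge and their forms converge after multiplication by positive constants. Compositions of convergent sequences converge. The description by graphs shows that a limit of limits is a limit.

**Definition 2.** Fix $0<\bar\alpha\le1/(2\|H\|)$. A *comparison* is an instruction $(q,U,V)$ with $0<\alpha,\gamma\le\bar\alpha$ and $q(y)=\|Uy\|_H^2-\|Vy\|_H^2$. A *chain* is a program consisting of comparisons and invertible diagonal matrices. A program has *cost* at most $m$ if it is a limit of chains with at most $m$ instructions.

All matrices occurring in a chain are invertible. Cost bounds add under composition and are preserved under limits. None of the bounds below depends on $\bar\alpha$.

**Lemma 1.** *The cost of every linear map is bounded by a constant depending only on $n$.*

*Proof.* Diagonal matrices, including singular ones, have cost $1$. Let $i\ne j$ satisfy $P_{ij}\ne0$, and let $s\neq0$. Let $S$ be diagonal with $S_{jj}=s$, $S_{ii}=\tau^2$, and all other diagonal entries equal to $\tau$. For every matrix $X$,
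$$\tau^2S^{-1}XS\to sX_{ij}E_{ij}\qquad(\tau\to0).$$
Apply $S$, then the comparison with $(\alpha,\gamma)=(\tau^2,2\tau^2)$, then $S^{-1}$. Here $U=I-\tau^2(H+Q)+O(\tau^4)$ and $V=I-\tau^2H$. After the form is divided by $2\tau^2$, this chain converges to the instruction
$$\Big(-s^2\langle H\xi_j,Q\xi_j\rangle\,y_j^2,\quad I-s(H+Q)_{ij}E_{ij},\quad I-sH_{ij}E_{ij}\Big).$$

In case (A3) we have $Q_{ij}=0$, so both matrices equal $I-sP_{ij}E_{ij}$. In case (A2) we have $H_{ij}=0$ and $\langle H\xi_j,Q\xi_j\rangle=\lambda_jQ_{jj}>0$. The first matrix, $I+sP_{ij}E_{ij}$, is then chosen unless $y_j=0$, and for such $y$ the two outputs agree. In both cases every shear $I+tE_{ij}$ has cost at most $3$.

The graph with edges $\{i,j\}$ such that $P_{ij}\ne0$ is connected. Otherwise a nontrivial coordinate subspace would be invariant under $P$ and $R$, contrary to (A1). Three shears and a sign change give the transposition along an edge, and these transpositions generate all permutations. Hence all shears have bounded cost. Gaussian elimination completes the proof. ∎

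**Lemma 2.** *Let $\ell_1,\ell_2$ be linearly independent linear forms that do not involve $y_i$, and let $t\in\mathbb R$. The instruction*
$$\text{if }\ell_1(y)\ell_2(y)>0,\text{ add }t\,\ell_1(y)\text{ to }y_i\tag{3}$$
*has cost bounded by a constant depending only on $n$. Either outcome is allowed when $\ell_1(y)\ell_2(y)=0$.*

*Proof.* By Lemma 1 we may change basis and assume $\ell_1=y_1$, $\ell_2=y_2$ and $i=3$. We may also assume $t\ne0$. Let $2a>0$ be an eigenvalue of $P$, and put
$$Z=Q(P-aI),\qquad \omega(y)=\langle Hy,Zy\rangle .$$
For $y\in\ker P\setminus\{0\}$ we have $\omega(y)=-a\|Qy\|^2<0$. For $y\ne0$ with $Py=2ay$ we have $\omega(y)=a\langle2ay+Qy,Qy\rangle>0$. Thus $\omega$ is indefinite, and so $Z$ is not a scalar matrix.

The planes on which $\omega$ is indefinite form a nonempty open set. They cannot all be invariant under $Z$, since their pairwise intersections would then give an open set of eigenvectors. Choose one that is not invariant. It has a basis $b_1,b_2$ such that
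$$\omega(y_1b_1+y_2b_2)=-y_1y_2$$
and $b_3=Zb_1$ lies outside the plane. Extend $b_1,b_2,b_3$ to the columns of an invertible matrix $A$. Then $Z'=A^{-1}ZA$ has $Z'_{31}=1$.

Take the comparison with $(\alpha,\gamma)=(\tau,\tau+a\tau^2)$. By (2),
$$V^{-1}U=I+\tau^2Z+O(\tau^3),\qquad q/(2\tau^2)\to\omega .$$
For $s>0$ let $S=\operatorname{diag}(t,ts,\tau^2,\tau,\dots,\tau)$. Apply $AS$, then the comparison, then $(VAS)^{-1}$. This program has bounded cost by Lemma 1. As $\tau\to0$ it converges to
$$\big(-y_1y_2,\quad I+tE_{31}+tsZ'_{32}E_{32},\quad I\big),$$
where we have divided the form by the positive number $t^2s$. Letting $s\to0$ gives (3). ∎

### 3.3 From Chains to Networks

To realize diagonal matrices, we perturb the classical step sizes $1/\lambda_i$, with which Richardson iteration terminates in $n$ steps.

**Lemma 3.** *Let $\mathcal C$ be a chain with $m$ instructions. Suppose that $y_n\ne0$ for all $z\in\mathbb S$ and all $y\in\mathcal C(\Phi^\top z)$. Then for small $\delta>0$ there are networks $\mathcal N_\delta$ with at most $n(m+1)$ phases and the following property. Whenever $\delta\to0$ and $z_\delta\to z$ in $\mathbb S$, the vectors $\mathcal N_\delta(z_\delta)-Lz_\delta$ are bounded and their limit points lie in $\mathcal C(\Phi^\top z)$. In case (A3), these networks have $\alpha_k\le\bar\alpha$ and $\gamma_k\le2\|Q^{-1}\|$.*

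*Proof.* Append the identity to $\mathcal C$, and let $J$ be the resulting number of diagonal instructions. The map
$$(t_1,\dots,t_n)\mapsto\Big(\prod_i(1-t_i\lambda_l)\Big)_{l=1}^n$$
vanishes at $t_i=1/\lambda_i$. Its Jacobian there is diagonal and invertible, because the $\lambda_i$ are distinct. For each diagonal instruction $D$, the inverse function theorem therefore gives $t_i=1/\lambda_i+O(\delta)$ with
$$\prod_{i=1}^n(I-t_iR)=\delta D.\tag{4}$$

Replace $D$ by a *sweep* of $n$ phases, in the order $i=1,\dots,n$. Their step sizes $(\alpha,\gamma)$ are $(t_i,\bar\gamma)$ in case (A2) and $(\delta^2,t_i)$ in case (A3), with $\bar\gamma$ chosen below. Replace each comparison by one phase with the same step sizes. Set $\Lambda=\delta^{-J}$.

Write $y=x-Lz$. By (1), uniformly for $z\in\mathbb S$,
$$u-x^*=Uy+O(1),\qquad v-x^*=Vy+O(1).\tag{5}$$
Consider a phase of a sweep.

- In case (A2), the matrices $I-t_iP$ have uniformly bounded inverses. Fix $\bar\gamma$ so large that $\|Uy\|_H\ge\|Vy\|_H+\|y\|_H$ for all $y$. Once $\|y\|$ exceeds a constant, the phase selects $v$, and $y$ becomes $(I-t_iH)y$.
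- In case (A3), $V\to I$ and $\limsup\|U\|_H<1$. Once $\|y\|$ exceeds a constant, the phase selects $u$, and $y$ becomes $(I-t_iQ)y+O(\delta^2(\|y\|+1))$.

Thus, provided $\|y\|$ is large before each of its phases, a sweep sends $y$ to
$$\delta Dy+O(\delta^2(\|y\|+1)).\tag{6}$$

We claim that after $j$ sweeps, and after each comparison before the next sweep, $\delta^{J-j}y$ is bounded and its limit points are possible states of the chain at that stage. These states are nonzero, since the matrices are invertible and $\Phi^\top z\ne0$. The claim holds initially, and we proceed by induction.

A comparison occurs only when $j<J$. The $O(1)$ terms in (5) then vanish after rescaling, both in the candidates and in the test. So comparisons preserve the claim.

The input of the $j$th sweep has size of order $\delta^{j-1-J}$. By (4), every partial product of the sweep has diagonal entries of modulus at least $c\delta$ for some $c>0$. If $j<J$, then $\|y\|\to\infty$ throughout the sweep, and (6) applies.

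If $j=J$, the hypothesis on $\mathcal C$ shows that $|y_n|$ is of order $1/\delta$ when the sweep begins. The first $n-1$ phases multiply $y_n$ by factors tending to $1-\lambda_n/\lambda_i\neq0$, up to an additive error $O(\delta)$. So $\|y\|$ is again large before every phase, and (6) applies. The claim for $j=J$ is the assertion of the lemma. ∎

### 3.4 Approximation and Complexity Analysis

We now construct a program for a given target.

**Lemma 4.** *Let $\psi:\mathbb R^{n'}\to\mathbb R^n$ be homogeneous and Lipschitz. For each integer $M\ge1$ there is a program of cost $O(M^{d/2})$ such that, for $z\in\mathbb S$, every output $y$ at $\Phi^\top z$ satisfies*
$$\|y-\psi(z)\|=O(1/M)\qquad\text{and}\qquad y_n\ne0.$$
*The constants depend only on $n$ and a bound on the Lipschitz constant of $\psi$.*

*Proof.* We call the coordinates *registers* and use only linear maps and instructions (3).

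*Step 1: a unit.* A linear map puts $z$ in the first $n'$ registers and clears the others. Put $o=n'+1$ and $s=n'+2$, and set $y_o=z_1$. For $k=2,\dots,n'$, add $y_k-y_o$ to $y_s$ if $(y_k-y_o)(y_k+y_o)>0$. Then add $y_s$ to $y_o$ and clear $y_s$. However ties are resolved, $y_o$ ends as an entry $\rho$ of $z$ of largest modulus. Put $\zeta=z/\rho$.

From now on, the *content* of register $i$ means $y_i/\rho$. The unit register has content $1$, so affine changes of the other contents are linear maps. Taking $\ell_1=y_o$ in (3), we can add a constant to one content if a linear function of other contents exceeds a threshold. This gives two rules.

- Suppose a linear function of some registers has finitely many possible values, and $G$ changes value $m$ times along their ordered list. We can add $G$ of this function to another register at cost $O(m+1)$. The thresholds are placed strictly between possible values, so no ties occur.
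- If some registers have $m$ possible joint contents, we can add any function of them to another register at cost $O(m)$. Indeed, some linear function separates these contents.

*Step 2: rounding.* For each $k\le n'$, count in register $s$ how many of the thresholds $-1+(l-\frac12)/M$, $1\le l\le2M$, are exceeded by $\zeta_k$. Subtract $M$, move the result to register $k$, and clear register $s$. For any resolution of ties, we obtain integers $a_k\in[-M,M]$ with
$$|a_k/M-\zeta_k|\le1/(2M).$$
At least one of them equals $M$. The cost is $O(M)$.

*Step 3: an address.* Write $\sum_k2^k\mathbf 1[a_k=M]$ in register $s$. This number determines the least $j$ with $a_j=M$. Put $N=n'(4M+1)^d$. Let $w\in[0,N)$ be the integer whose $d$ lowest digits in base $4M+1$ are the numbers $a_k+2M$, $k\ne j$, and whose remaining leading part is $j-1$. It is a sum of $n'$ terms, each a function of register $s$ and one $a_k$. We can therefore write it in register $n'+3$ at cost $O(M)$.

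In the same way, *every* integer $w\in[0,N)$ encodes a point $\zeta^w\in[-2,2]^{n'}$. Its $j$th coordinate is $1$, and its other coordinates are $(\text{digit}-2M)/M$. Define
$$\psi^w=\min\{1,\,2-\|\zeta^w\|_\infty\}\,\psi(\zeta^w).$$
For the address actually computed, $\psi^w=\psi(\zeta)+O(1/M)$.

When $w$ increases by one, either $\zeta^w$ moves by $1/M$, or the lowest digit passes from $4M$ to $0$. In the second case $\psi^w=\psi^{w+1}=0$. Hence $\|\psi^{w+1}-\psi^w\|_\infty\le h$, where $h=C/M$ for a suitable constant $C>0$.

The integer vectors $m^w=\lfloor\psi^w/h\rfloor$ thus have increments in $\{-1,0,1\}^n$. Choose an integer $M_1=O(M)$ larger than the moduli of all their entries, and put
$$c_w=\sum_{i=1}^n(m^w_i+M_1)(2M_1)^{i-1}.$$
Extend $c_w$ by its last value for $w\ge N$. The differences $c_{w+1}-c_w$ belong to a list $\Delta_0,\dots,\Delta_{3^n-1}$.

*Step 4: computing $c_w$.* Clear all registers except the unit and the address. Let $J=\lceil\sqrt N\rceil$ and write $w=pJ+p'$ with $0\le p,p'<J$. At cost $O(J)$, compute $p$, replace $w$ by $p'$, and write two functions of $p$ in two further registers. The first is $c_{pJ}$, placed in an accumulator. The second is the integer whose $J$ digits in base $3^n$, starting from the most significant, are the list indices of
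$$c_{pJ+l+1}-c_{pJ+l},\qquad l=0,\dots,J-1.$$
For $l=0,\dots,J-1$, do the following.

1. Write the leading remaining digit in a cleared scratch register, and remove it from the digit string by a linear map.
2. Add $3^n$ to the scratch register if $p'\le l$.
3. Add $\Delta_\beta$ to the accumulator if the scratch register holds $\beta<3^n$.

Each round costs $O(1)$. The accumulator ends with $c_w$, at total cost $O(J)=O(M^{d/2})$.

*Step 5: the output.* Move the unit to register 1 and the accumulator to register 2, and clear the rest. For $i=n,n-1,\dots,4$, write the leading remaining digit of $c_w$ in register $i$ and remove it from the accumulator. Then change the content of register $i$ affinely to $h(m_i^w+\frac12)$. This costs $O(M)$.

Register 2 now holds an integer $c\in[0,(2M_1)^3)$ encoding $m^w_1,m^w_2,m^w_3$. For each such $c$ choose numbers $\theta_i(c)$ within $h$ of $hm_i^w$, $i=1,2,3$. A generic choice makes $\theta_3$ nonzero, and makes both $\theta_3$ and $\theta_2/\theta_3$ injective functions of $c$.

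Write $\theta_3$ in register 3. Clear register 2 and write $\theta_2$ there, as a function of register 3. Finally, clear register 1 and use register 3 as the unit. Relative to this unit, register 2 holds $\theta_2/\theta_3$, which determines $c$. We can therefore write $\theta_1/\theta_3$ in register 1. These operations cost $O(M^3)$, which is $O(M^{d/2})$ since $d\ge6$.

The output is $\rho\,(\psi(\zeta)+O(1/M))=\psi(z)+O(1/M)$. Its last coordinate is $\rho h(m_n^w+\frac12)\ne0$. ∎

We can now state the main result.

**Theorem 1.** *Assume (A2) or (A3).*

1. *The networks approximate every continuous homogeneous map uniformly on $\mathbb S$ if and only if (A1) holds.*
2. *Under (A1) there are constants $c,C>0$, depending only on $\Phi$ and $Q$, such that*
$$cK^{-2/d}\le\mathcal E(K)\le CK^{-2/d}\qquad(K\ge1).$$
3. *Under (A1), for each unit vector $\xi$, the classifiers $z\mapsto\mathbf 1[\langle\xi,\mathcal N(z)\rangle>0]$ with at most $K$ phases have VC dimension $\Theta(K^2)$ as $K\to\infty$.*
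4. *Under (A1) and (A3), statements 1–3 hold with the same constants if we require $\alpha_k\le\bar\alpha$ and $\gamma_k\le2\|Q^{-1}\|$, for any prescribed $\bar\alpha>0$. For $\bar\alpha\le1/\|H\|$, these networks satisfy $F(x^{k+1})\le F(x^k)$ for every $k$ and every $z$.*

*Proof.* *1.* Assume (A1), and let $T$ be homogeneous and Lipschitz. Apply Lemma 4 to $\psi=T-L$. The resulting program is a limit of chains with $O(M^{d/2})$ instructions. By compactness of $\mathbb S$ and continuity of $\psi$, a sufficiently late chain also has error $O(1/M)$, and its outputs have nonzero last coordinate. Lemma 3 and the same compactness argument give a network with
$$O(M^{d/2})\text{ phases},\qquad\sup_{z\in\mathbb S}\|\mathcal N(z)-T(z)\|=O(1/M).\tag{7}$$
Odd Lipschitz maps are dense among continuous odd maps on $\mathbb S$, so universality follows.

Conversely, let $\mathcal U$ be a nontrivial common invariant subspace. Then $\mathcal U^\perp$ is another, and we may assume $P\mathcal U\ne\{0\}$. Choose $z\in\mathbb S$ with $\Phi^\top z\in\mathcal U$. By (1), all iterates for this input lie in $\mathcal U$. A linear target with $T(z)\notin\mathcal U$ therefore cannot be approximated.

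*2.* The homogeneous extension of an odd $1$-Lipschitz map on $\mathbb S$ is $3$-Lipschitz. The upper bound follows from (7) by taking $M$ of order $K^{2/d}$. Bounded $K$ is covered by enlarging $C$.

For the lower bound we use the following form of Warren's theorem [11]: if $m\ge k$, then $m$ real polynomials of degree at most $D$ in $k$ variables have at most $(8eDm/k)^k$ sign patterns in $\{-,0,+\}^m$.

Fix $N$ inputs and a unit vector $\xi$. Allow all real values of the $2K+1$ parameters. This includes shorter networks, through idle phases with $\alpha_k=\gamma_k=0$. For a fixed input and a fixed sequence of selections, the iterates are polynomials of degree at most $2K+1$ in the parameters. Each input gives fewer than $2^K$ possible tests $F(u)-F(v)$ and at most $2^K$ possible values of $\langle\xi,x^K\rangle$, all of degree at most $4K+2$. Their signs determine the classification.

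Hence there are at most $(32eN2^K)^{2K+1}$ classifications of the $N$ inputs. If all $2^N$ occur, then $N\le(2K+1)(K+\log_2N+7)$, and so
$$N\le C_0K^2\tag{8}$$
for an absolute constant $C_0$.

For any $N$, choose $z_1,\dots,z_N\in\mathbb S$ such that the $2N$ points $\pm z_i$ are at mutual distance at least $2\varrho$, where $\varrho=c_dN^{-1/d}$ and $c_d>0$. For $s\in\{\pm1\}^N$, the map
$$T_s(z)=\xi\sum_{i=1}^Ns_i\big[(\varrho-\|z-z_i\|)_+-(\varrho-\|z+z_i\|)_+\big]$$
is odd and $1$-Lipschitz, and $T_s(z_i)=s_i\varrho\,\xi$. If $\mathcal E(K)<\varrho$, then all $2^N$ classifications occur. Taking $N=\lfloor C_0K^2\rfloor+1$ and using (8), we obtain $\mathcal E(K)\ge\varrho\ge cK^{-2/d}$.

*3.* The upper bound is (8). For $N=\lfloor c'K^2\rfloor$ with $c'$ small enough, statement 2 gives $\mathcal E(K)<\varrho$. The points $z_i$ are then shattered.

*4.* We may decrease $\bar\alpha$ to meet Definition 2. The networks given by Lemma 3 in case (A3) satisfy the restrictions, and their lengths do not depend on $\bar\alpha$. Restricting the class preserves the lower bound on the error and the upper bound on the VC dimension. Finally, $\alpha_k\le1/\|H\|$ gives $F(x^{k+1})\le F(v)\le F(x^k)$. ∎

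If the selection is replaced by any fixed sequence of choices between $u$ and $v$, the network is linear. Its VC dimension is then at most $n'$ at every depth, and its worst-case error does not tend to zero.

## 4 Application to Compressive Sensing

**The assumptions.** For natural images, [1] uses a Gaussian matrix with orthonormalized rows. Then $P$ is the projection onto a uniformly random subspace. If $Q$ has distinct eigenvalues, (A1) and (A2) hold almost surely, for the following reasons.

The matrix $Q$ has finitely many invariant subspaces, and each nontrivial one is almost surely not invariant under $P$. This gives (A1). For (A2), the discriminant of $H$ and $\det(H-I)$ are analytic functions on the connected Grassmannian. The first is nonzero when $P$ projects onto the top $n'$ eigenvectors of $Q$. The second is nonzero when $P$ projects onto $n'$ eigenvectors that include the one with eigenvalue $1$, if there is one. Both are therefore nonzero almost surely.

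If also $I\preceq Q\preceq\frac32I$, then (A3) holds, because $I\preceq H\preceq\frac52I$ and so
$$\|I-Q/\mu\|_H\le\sqrt{5/2}\,\|I-Q/\mu\|\le\tfrac12\sqrt{5/2}<1 .$$
An example is $Q=I+a_1D_1^\top D_1+a_2D_2^\top D_2$, where $D_1,D_2$ are the zero-padded horizontal and vertical differences, $a_1,a_2>0$ and $a_1+a_2\le1/8$. Its eigenvalues are distinct for all but finitely many ratios $a_1/a_2$.

**The architecture.** The activation $\sigma$ of [1] satisfies $\sigma(t)-\sigma(-t)=t$. Its feature map $g(x)=B\sigma(Ax)$ can therefore equal $\sqrt\eta\,Gx$ for a convolution $G$, where $\eta$ is the smoothing threshold. Six channels suffice in the example above. The smoothed $(2,1)$-norm of $g(x)$ equals $\frac12\|Gx\|^2$ wherever every block of $Gx$ has norm at most $\sqrt\eta$.

For a given schedule and bounded data, this region contains all points used by the network once $\eta$ is large. Our networks with $Q=G^\top G$ are thus instances of ResGD-Net with exact transposes.

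**The convergence theorem.** Theorem 1 of [1] allows any initial point and imposes no condition on $\gamma_k$ in its proof. It requires the $\alpha_k$ to be bounded away from zero and to stay below the inverse Lipschitz constant. For small $\bar\alpha$, each network in statement 4 is therefore the beginning of a run covered by that theorem. The freedom to choose $\Lambda$ large cannot be removed from statement 4, since descent forces $F(x^K)\le F(x^0)$.

## 5 Concluding Remarks

The rule that makes ResGD-Net convergent is enough by itself to make it universal. With a frozen quadratic regularizer and two scalars per phase, it attains the same approximation exponent as a fully trained ReLU network. In particular, monotone decrease of a convex objective from a distant initial point need not restrict what a finite network reconstructs.

These are representation results in exact arithmetic. The step sizes are finely tuned, $\Lambda$ is very large, and the constants grow quickly with $n$. We do not claim that training finds these schedules, or that they explain the gains observed in [1] at 19 phases.

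Our construction also uses $\gamma_k>\alpha_k$. The trained network of [1] permits this, although the derivation of its algorithm yields $\gamma_k<\alpha_k$. We leave open which maps can be represented when $\gamma_k<\alpha_k\le1/\|H\|$.
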